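\documentclass[a4paper]{article}

\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Dimension-free estimates and asymptotically best constants for the
concentration functions of weighted sums under a Diophantine condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the concentration function of $\sum_{k=1}^nX_ka_k$, where the
$X_k$ are independent and identically distributed, and the vectors
$a_k\in\R^d$ satisfy the Diophantine condition of Friedland and Sodin in a
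ball of radius $D$. Eliseeva's bound for it contains an unspecified factor
$c^d$. For radii $\lambda\ge d/(6D)$ we prove a bound with absolute constants,
whose main term is the volume of the ball times the maximum of an explicit
Gaussian density. This term is optimal up to an absolute factor in every
dimension, and $6$ cannot be replaced by $18$. For fixed $d$ and fixed
$\lambda D\ge0$ we also find the best constant in the main term, in the limit
where the Diophantine parameter and the least singular value of the weights,
suitably normalized, tend to infinity. For $\lambda=0$ it is the Hermite
constant raised to the power $d/2$.
\end{abstract}

\section{Introduction}

Consider independent identically distributed (i.i.d.) non-degenerate real
random variables $X,X_1,\dots,X_n$ and a multivector $a=(a_1,\dots,a_n)\ne0$
with $a_k\in\R^d$. We write $F_a$ for the law of $S_a=\sum_{k=1}^nX_ka_k$,
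$B$ for the closed Euclidean unit ball of $\R^d$, and
$$
Q(F,\lambda)=\sup_{x\in\R^d}F\{x+\lambda B\},\qquad \lambda\ge0,
$$
for the concentration function of a distribution $F$. The Littlewood--Offord
problem, which goes back to [1] and [2], asks how $Q(F_a,\lambda)$ depends on
the arithmetic properties of $a$; see [3] and the survey [4]. Rudelson and
Vershynin [5], [6] and Friedland and Sodin [7] gave bounds in terms of
Diophantine approximation. These were refined by Eliseeva and Zaitsev [8] for
$d=1$ and by Eliseeva [9] for all $d$. The multivariate bounds hold up to a
factor exponential in $d$. Our aim is to remove this factor and to find the
exact size of the main term.

Let $G$ be the law of $\widetilde X=X_1-X_2$, and put
$$
M(\tau)=\E\min\{\widetilde X^2/\tau^2,1\}\quad(\tau>0),\qquad M=M(1),\qquad
\N=\sum_{k=1}^na_ka_k^{\top}.
$$
The least eigenvalue of the matrix $\N$ is denoted by $s^2$. For $t\in\R^d$
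let $t\cdot a=(\ip t{a_1},\dots,\ip t{a_n})$, so that
$\|t\cdot a\|^2=\ip{\N t}t$. The letter $c$ stands for positive absolute
constants, not always the same. For nonnegative quantities, $A_1\ll A_2$ means
$A_1\le cA_2$, while $A_1\ll_dA_2$ means $A_1\le c^dA_2$. The sign $\asymp$
means that $\ll$ holds in both directions.

Let $\alpha,D>0$ and $0<\gamma<1$. The condition of Friedland and Sodin is
\begin{equation}\label{FS}
\dist(t\cdot a,\Z^n)\ge\alpha\quad\text{whenever }\|t\|\le D
\text{ and }\max_k|\ip t{a_k}|\ge1/2,
\end{equation}
and that of Rudelson and Vershynin is
\begin{equation}\label{RV}
\dist(t\cdot a,\Z^n)\ge\min\{\gamma\|t\cdot a\|,\alpha\}
\quad\text{whenever }\|t\|\le D.
\end{equation}
The main results of [9] (Theorems 1 and 2, Corollaries 1 and 3) read as
follows.

\begin{proposition}\label{pE}
Under condition \eqref{FS},
\begin{equation}\label{El}
Q(F_a,d/D)\ll_d\Big(\frac{\sqrt d}{D\sqrt M}\Big)^d\frac1{\sqrt{\det\N}}
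+\exp(-c\,\alpha^2M).
\end{equation}
Under condition \eqref{RV} the same holds with the first term multiplied by
$\gamma^{-d}$.
\end{proposition}

Later work has changed the hypotheses or the setting. Logarithmic variants of
\eqref{RV}, for which no exponential term is needed, are treated in [10] for
$d=1$ and in [11, Theorem 7.5] for all $d$. Friedland, Giladi and Gu\'edon [12]
replaced $B$ by the ball of a quasi-norm. Summands with different laws are
considered in [13]. General reductions to infinitely divisible laws were found
in [14] and [15], and G\"otze and Zaitsev [16, Theorems 19 and 20] applied them
under condition \eqref{RV}. The multivariate bounds in these papers again
contain an unspecified factor depending on $d$.

In \eqref{El} this factor has two effects. The main term is determined only up
to $c^d$, and the inequality says nothing unless $\alpha^2M$ exceeds a multiple
of $d$. We show that both can be avoided. Let $\Phi$ be the centered Gaussian
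law with covariance matrix $\Sigma=M\N/2$. The maximum of its density is
$$
g=\frac1{(\pi M)^{d/2}\sqrt{\det\N}}\qquad(g=\infty\text{ if }\det\N=0).
$$
When $|\widetilde X|\le1$, the matrix $\Sigma$ is exactly the covariance matrix
of $S_a$. Here is our first main result.

\begin{theorem}\label{t1}
Let $X,X_1,\dots,X_n$ be i.i.d.\ and let condition \eqref{FS} hold. Then, for
all $\lambda\ge d/(6D)$,
\begin{equation}\label{main}
Q(F_a,\lambda)\ll
\frac{\Vol(\lambda B)}{(\pi M)^{d/2}\sqrt{\det\N}}+\exp(-\alpha^2M/64).
\end{equation}
The implied constant is absolute; in particular, it does not depend on $d$.
\end{theorem}

Taking $\lambda=d/D$ gives \eqref{El}. In the normalization of [9, Theorem 1],
Stirling's formula turns \eqref{main} into the following statement.

\begin{corollary}\label{c1}
If \eqref{FS} holds with $D=\sqrt d$, then
$$
Q(F_a,\sqrt d)\ll\frac1{\sqrt d}\Big(\frac{2e}M\Big)^{d/2}
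\frac1{\sqrt{\det\N}}+\exp(-\alpha^2M/64).
$$
\end{corollary}

The next corollary is Theorem \ref{t1} applied to the variables $X_k/\tau$.

\begin{corollary}\label{c2}
If \eqref{FS} holds, $\tau>0$ and $\lambda\ge\tau d/(6D)$, then
$$
Q(F_a,\lambda)\ll
\frac{\Vol(\lambda B)}{(\pi\tau^2M(\tau))^{d/2}\sqrt{\det\N}}
+\exp(-\alpha^2M(\tau)/64).
$$
\end{corollary}

If $X$ lies in an interval of length $\tau$ and has variance $\sigma^2$, then
$\pi\tau^2M(\tau)=2\pi\sigma^2$. In that case the first term is the one
predicted by the local limit theorem.

\medskip

We turn to the best constant, now allowing every radius. It is given by an
extremal problem in the geometry of numbers. Call a lattice
$\Lambda\subset\R^d$ of full rank \emph{admissible} if every nonzero vector of
its dual lattice
$\Lambda^*=\{t:\ip ty\in\Z\text{ for all }y\in\Lambda\}$ has length at
least~$1$. For $r\ge0$ put
$$
\kappa_d(r)=\sup\big\{\det\Lambda\cdot\#\big(\Lambda\cap(x+rB)\big):\
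\Lambda\text{ admissible},\ x\in\R^d\big\}.
$$

\begin{theorem}\label{t2}
Fix $d\ge1$ and $r\ge0$.

{\rm(i)} For every $\varepsilon>0$ there is $R=R(d,r,\varepsilon)$ with the
following property. If $X,X_1,\dots,X_n$ are i.i.d., condition \eqref{FS}
holds, and $M\min\{\alpha^2,D^2s^2\}\ge R$, then
\begin{equation}\label{sharp}
Q(F_a,r/D)\le
\frac{(1+\varepsilon)\,\kappa_d(r)}{D^d(\pi M)^{d/2}\sqrt{\det\N}}
+\exp(-\alpha^2M).
\end{equation}

{\rm(ii)} The constant $\kappa_d(r)$ is best possible. Namely, let
$\kappa<\kappa_d(r)$, $D>0$ and $\PP(X=0)=\PP(X=1)=1/2$. There is a sequence of
multivectors satisfying \eqref{FS} along which $\alpha\to\infty$,
$s\to\infty$, $Q(F_a,r/D)\ge\kappa D^{-d}g$, and $e^{-b\alpha^2}=o(g)$ for
every $b>0$.
\end{theorem}

The threshold $R$ does not depend on $n$ or on the law of $X$. It comes from a
compactness argument, and we give no bound for it. If
$\max_k|\ip t{a_k}|\ge1/2$ on the whole sphere $\|t\|=D$, then \eqref{FS}
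gives $Ds\ge\alpha$, and the requirement in (i) is just $\alpha^2M\ge R$.

Recall that the Hermite constant $h_d$ is the largest possible squared length
of a shortest nonzero vector in a lattice of determinant $1$ in $\R^d$.

\begin{corollary}\label{c3}
The best constants of Theorem $\ref{t2}$ have the following properties.
\begin{enumerate}[label={\rm(\alph*)},topsep=2pt,itemsep=0pt]
\item $\kappa_d(0)=h_d^{d/2}$.
\item $\Vol(rB)\le\kappa_d(r)\ll\Vol(rB)$ for $r\ge d/6$.
\item $\kappa_d(r)\ge1.05^{\,d}\,\Vol(rB)$ for $r\le d/18$.
\end{enumerate}
\end{corollary}

By (a), finding the best constant for the largest atom of $S_a$ is equivalent
to finding the density of the best lattice packing of balls. For $d=1,2,8$ the
constant equals $1$, $2/\sqrt3$ and $16$ (see [17]). By (b), the first term in
\eqref{main} is optimal up to an absolute factor for every $d$ and every
$\lambda\ge d/(6D)$. In particular, neither $2e$ nor $1/\sqrt d$ can be
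improved in Corollary \ref{c1}. By (c), Theorem \ref{t1} becomes false if $6$
is replaced by $18$. We have not tried to optimize the exponential terms.

Determinant bounds are of no use when $\N$ is singular or nearly singular. The
next theorem covers this case, at the price of enlarging the radius.

\begin{theorem}\label{t3}
Under the conditions of Theorem $\ref{t1}$, for all $\lambda\ge d/(6D)$,
$$
Q(F_a,\lambda)\ll Q(\Phi,4\lambda)+\exp(-\alpha^2M/8).
$$
\end{theorem}

The second part of Proposition \ref{pE} also has a form with an absolute
implied constant. We do not claim that the factor $(\pi/2\gamma)^d$ in it is
optimal.

\begin{theorem}\label{t4}
Let $X,X_1,\dots,X_n$ be i.i.d.\ and let condition \eqref{RV} hold. Then, for
all $\lambda\ge d/(6D)$,
$$
Q(F_a,\lambda)\ll\Big(\frac\pi{2\gamma}\Big)^d
\frac{\Vol(\lambda B)}{(\pi M)^{d/2}\sqrt{\det\N}}+\exp(-\alpha^2M/64).
$$
\end{theorem}

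Several of our tools are borrowed. Gaussian smoothing followed by Jensen's
inequality is used in [7]. Large values of $\widetilde X$ are handled by
monotonicity for infinitely divisible laws, as in [8], [9], [14] and [15].
Lemma \ref{l2} is Banaszczyk's tail estimate for Gaussian measures on lattices
[18], adapted to characteristic functions. The Brascamp--Lieb inequality was
applied to products of Fourier transforms by Ball [19] and by Rudelson and
Vershynin [20]; the related Brascamp--Lieb--Luttinger inequality appears in
[7]. The gain of $1/\sqrt d$ over the exponential Chebyshev inequality is of
the kind found by Bahadur and Ranga Rao [21]. The addition of level sets goes
back to Hal\'asz [3].

We combine these tools with two observations. First, condition \eqref{FS}
forces each $a_k$ to be small in the relevant quadratic form (see \eqref{lev}),
so that the Brascamp--Lieb inequality returns the exact Gaussian determinant.
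Second, after a suitable rescaling, the local limits of the laws involved are
periodic with respect to an admissible lattice (Lemma \ref{l4}).

\section{Proofs}

We start with some notation and three lemmas. Put
$\psi(t)=\sum_k(1-\cos\ip t{a_k})$. Since $1-\cos2\pi x\ge8x^2$ for
$|x|\le1/2$, we have
\begin{equation}\label{cos}
\psi(2\pi t)\ge8\dist(t\cdot a,\Z^n)^2.
\end{equation}
For a finite Borel measure $V$ on $\R$, not concentrated at zero, let
\begin{gather*}
M_V=\int\min\{z^2,1\}\,V\{dz\},\qquad \rho_V=\alpha^2M_V,\qquad
\Delta_V(\theta)=\det\big(I+\tfrac12\theta M_V\N\big),\\
\Psi_V(t)=\frac12\int\psi(zt)\,V\{dz\}
=\int\sum_{k=1}^n\sin^2\big(z\ip t{a_k}/2\big)\,V\{dz\}.
\end{gather*}
Then $e^{-\Psi_V}$ is the characteristic function of a symmetric compound
Poisson law $H_V$. With $\xi$ a standard Gaussian vector in $\R^d$, set
$$
J_V(\theta)=\E e^{-\Psi_V(\sqrt\theta\,\xi)}
=\int e^{-\theta\|x\|^2/2}\,H_V\{dx\},\qquad\theta>0.
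$$
The second expression shows that $J_V$ is non-increasing. If $F$ is a
distribution whose characteristic function satisfies
$|\widehat F|\le e^{-\Psi_V}$, then
\begin{equation}\label{cheb}
\sup_y\int e^{-\theta\|x-y\|^2/2}F\{dx\}\le J_V(\theta),\quad\text{and hence}\quad
Q(F,\lambda)\le e^{\theta\lambda^2/2}J_V(\theta).
\end{equation}
The inequality $|w|\le\exp(-(1-|w|^2)/2)$ gives
$|\widehat F_a|\le e^{-\Psi_G}$. For $V=G$ we omit the index, so that
$\rho=\alpha^2M$ and $\Delta(\theta)=\det(I+\theta\Sigma)$.

\begin{lemma}\label{l1}
For $0<z\le1$ let $V_z$ be the mass $M_V/z^2$ placed at the point $z$. Then
$M_{V_z}=M_V$ and $J_V(\theta)\le\sup_{0<z\le1}J_{V_z}(\theta)$.
\end{lemma}

\emph{Proof.} Jensen's inequality for the probability measure
$W\{dz\}=M_V^{-1}\min\{z^2,1\}\,V\{dz\}$ gives
$$
J_V(\theta)\le\int\E\exp\Big(-\frac{M_V\,\psi(z\sqrt\theta\,\xi)}
{2\min\{z^2,1\}}\Big)\,W\{dz\}.
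$$
The expectation equals $J_{V_{|z|}}(\theta)$ if $0<|z|\le1$. If $|z|>1$, it
equals $J_{V_1}(z^2\theta)\le J_{V_1}(\theta)$. $\square$

\begin{lemma}\label{l2}
Let $0<\theta\le38D^2/d$, $q=4\pi^2D^2/(\theta d)$ and
$K(\theta)=\big(1-\sqrt{qe^{1-q}}\,\big)^{-1}$. Then
$$
J_V(\theta)\le K(\theta)\,\E\big[e^{-\Psi_V(\sqrt\theta\,\xi)};\
\sqrt\theta\,\|\xi\|\le2\pi D\big].
$$
Moreover, $K(\theta)\ll1$, and $K(\theta)\to1$ as $\theta\to0$.
\end{lemma}

\emph{Proof.} The properties of $K$ follow from $q\ge4\pi^2/38>1$. On the set
$\|t\|^2>4\pi^2D^2=q\theta d$, the ratio of the densities of
$\sqrt\theta\,\xi$ and $\sqrt{q\theta}\,\xi$ is
$$
q^{d/2}\exp\Big(-\frac{(q-1)\|t\|^2}{2q\theta}\Big)
\le(qe^{1-q})^{d/2}\le\sqrt{qe^{1-q}}.
$$
So this set contributes at most
$\sqrt{qe^{1-q}}\,J_V(q\theta)\le\sqrt{qe^{1-q}}\,J_V(\theta)$ to
$J_V(\theta)$. $\square$

\medskip

We need the geometric Brascamp--Lieb inequality [19]. It states that if
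$u_i\in\R^d$ are finitely many unit vectors, $p_i>0$ and
$\sum_ip_iu_iu_i^\top=I$, then
\begin{equation}\label{BL}
\int_{\R^d}\prod_if_i(\ip x{u_i})^{p_i}\,dx
\le\prod_i\Big(\int_\R f_i\Big)^{p_i}
\end{equation}
for all integrable $f_i\ge0$. Taking traces shows that $\sum_ip_i=d$.

\begin{lemma}\label{l3}
Let \eqref{FS} hold and $0<\theta\le38D^2/d$. Then, with
$\Delta_V=\Delta_V(\theta)$,
\begin{equation}\label{key1}
J_V(\theta)\le K(\theta)\Big\{\Delta_V^{-1/2}
\exp\Big(\frac{\theta d}{D^2}+\frac{2\min\{d,\log\Delta_V\}}{\rho_V}\Big)
+e^{-4\rho_V}\Big\}.
\end{equation}
Consequently,
\begin{equation}\label{key2}
J_V(\theta)\ll\Delta_V(\theta)^{-1/2}+e^{-\rho_V/4}.
\end{equation}
\end{lemma}

\emph{Proof.} By Lemma \ref{l1} we may replace $V$ by $V_z$ with $0<z\le1$.
Then
$$
\Psi_V(t)=\beta\sum_k(1-\cos\ip t{b_k}),\qquad b_k=za_k,\quad
\beta=M_V/(2z^2).
$$
The multivector $b$ satisfies \eqref{FS}, because $t\cdot b=(zt)\cdot a$. Also
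$\beta\alpha^2\ge\rho_V/2$. We may assume that all $b_k$ are nonzero. Let
$P=\{t:\max_k|\ip t{b_k}|<\pi\}$. By \eqref{FS} and \eqref{cos}, we have
$\Psi_V\ge8\beta\alpha^2\ge4\rho_V$ on $2\pi DB\setminus P$. So Lemma \ref{l2}
gives $J_V(\theta)\le K(\theta)(J_0+e^{-4\rho_V})$, where
$$
J_0=(2\pi\theta)^{-d/2}\int_P
\exp\big(-\Psi_V(t)-\|t\|^2/(2\theta)\big)\,dt.
$$

Put $T=\theta^{-1}I+\beta\sum_kb_kb_k^\top$, so that
$\det(\theta T)=\Delta_V$. Suppose that $\max_k|\ip t{b_k}|=1/2$. By
\eqref{FS}, either $\|t\|>D$ or $\|t\cdot b\|\ge\alpha$. In both cases
$\ip{Tt}t\ge\min\{D^2/\theta,\beta\alpha^2\}$. By homogeneity,
\begin{equation}\label{lev}
v_k:=\ip{T^{-1}b_k}{b_k}=\sup_{t\ne0}\frac{\ip t{b_k}^2}{\ip{Tt}t}
\le\frac\theta{4D^2}+\frac1{2\rho_V}.
\end{equation}

Let $e_1,\dots,e_d$ be the standard basis. Define unit vectors $u_i$ and
weights $p_i$ by
$$
\sqrt{p_k}\,u_k=\sqrt\beta\,T^{-1/2}b_k\quad(k\le n),\qquad
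\sqrt{p_{n+l}}\,u_{n+l}=(\theta T)^{-1/2}e_l\quad(l\le d).
$$
Then $\sum_ip_iu_iu_i^\top=I$, and $p_k=\beta v_k$ for $k\le n$. Take
$$
f_k(y)=\exp\Big(-\frac{1-\cos(\sqrt{v_k}\,y)}{v_k}\Big)\,
\mathbf 1\{\sqrt{v_k}\,|y|<\pi\},\qquad f_{n+l}(y)=e^{-y^2/2}.
$$
After the substitution $t=T^{-1/2}x$, the quantity $J_0$ becomes
$(2\pi)^{-d/2}\Delta_V^{-1/2}$ times the left-hand side of \eqref{BL}.
Therefore
$$
J_0\le\Delta_V^{-1/2}\prod_{k=1}^n\varphi(v_k)^{p_k},\qquad
\varphi(v)=\frac1{\sqrt{2\pi v}}\int_{-\pi}^\pi e^{-(1-\cos y)/v}\,dy.
$$
Substitute $w=2\sin(y/2)$ and split the integral at $|w|=1$. Since
$(1-w^2/4)^{-1/2}\le1+w^2$ for $|w|\le1$, we get
$$
\varphi(v)=\frac1{\sqrt{2\pi v}}\int_{-2}^2
\frac{e^{-w^2/(2v)}\,dw}{\sqrt{1-w^2/4}}
\le1+v+\sqrt{2\pi/v}\;e^{-1/(2v)}\le1+4v.
$$
The last step uses $v^{-3/2}e^{-1/(2v)}\le(3/e)^{3/2}$. Finally, if
$x_1,\dots,x_d$ are the eigenvalues of $\frac12\theta M_V\N$, then
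$$
\sum_{k=1}^np_k=\operatorname{tr}\Big(T^{-1}\beta\sum_kb_kb_k^\top\Big)
=\sum_{l=1}^d\frac{x_l}{1+x_l}\le\min\{d,\log\Delta_V\}.
$$
Together with \eqref{lev} and $\varphi(v)\le e^{4v}$, this proves
\eqref{key1}.

In \eqref{key2} we may assume $\rho_V\ge8$, because $J_V\le1$. If
$\log\Delta_V\le\rho_V$, the exponential factor in \eqref{key1} is bounded by
an absolute constant. Otherwise the first term in the braces is
$\ll\Delta_V^{-1/4}\le e^{-\rho_V/4}$. $\square$

\medskip

\emph{Proof of Theorem $\ref{t1}$.} We may assume $\det\Sigma>0$. Put
$$
\theta_0=d/\lambda^2\le36D^2/d,\qquad A=(e/\theta_0)^{d/2}(\det\Sigma)^{-1/2}.
$$
Since $g=(2\pi)^{-d/2}(\det\Sigma)^{-1/2}$, Stirling's formula gives
$g\Vol(\lambda B)\asymp A/\sqrt d$. So we must show that
$Q(F_a,\lambda)\ll A/\sqrt d+e^{-\rho/64}$.

\emph{The case $\rho<4d$.} If $A\ge\sqrt d$, there is nothing to prove.
Otherwise
$$
\theta_0(\det\Sigma)^{1/d}>e\,d^{-1/d}\ge e^{1-1/e}>1.8.
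$$
Let $\eta=\rho/(8d)<1/2$. By Minkowski's determinant inequality and the
concavity of the logarithm,
$$
\log\Delta(\eta\theta_0)\ge d\log(1+1.8\,\eta)\ge2\eta d\log1.9
\ge\tfrac54\eta d.
$$
Now \eqref{cheb} and \eqref{key2} with $\theta=\eta\theta_0$ yield
$$
Q(F_a,\lambda)\ll e^{\eta d/2}\big(e^{-5\eta d/8}+e^{-\rho/4}\big)
\ll e^{-\rho/64}.
$$

\emph{The case $\rho\ge4d$.} Let $U=1/5$. The function
$$
\chi(y)=\int_{-U}^U(U-|u|)^2e^{-iuy}\,du=\frac{4(Uy-\sin Uy)}{y^3}
$$
is continuous and strictly positive on $\R$, and $y^2\chi(y)\to4U$ as
$|y|\to\infty$. Hence $\mathbf 1\{y\le0\}\ll e^{-y}\chi(y)$ for all real $y$.
Fix $x\in\R^d$, insert $y=(\theta_0\|S_a-x\|^2-d)/2$ and take expectations.
With $\zeta=\theta_0(1+iu)$ we obtain
\begin{equation}\label{cplx}
\PP(\|S_a-x\|\le\lambda)\ll
e^{d/2}\int_{-U}^U\big|\E e^{-\zeta\|S_a-x\|^2/2}\big|\,du.
\end{equation}
For $\operatorname{Re}\zeta>0$ and $w\in\R^d$,
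$$
e^{-\zeta\|w\|^2/2}=(2\pi\zeta)^{-d/2}
\int_{\R^d}e^{i\ip tw-\|t\|^2/(2\zeta)}\,dt.
$$
Here $\operatorname{Re}(1/\zeta)=1/\theta_u$, where
$\theta_u=\theta_0(1+u^2)\le38D^2/d$, and $\theta_u/|\zeta|=\sqrt{1+u^2}$.
Using \eqref{key2} and $\Delta(\theta_u)\ge\theta_u^d\det\Sigma$, we find
\begin{align*}
e^{d/2}\big|\E e^{-\zeta\|S_a-x\|^2/2}\big|
&\le e^{d/2}(1+u^2)^{d/4}J(\theta_u)\\
&\ll A\,(1+u^2)^{-d/4}+e^{0.51d-\rho/4}
\le A\,e^{-du^2/8}+e^{-\rho/9}.
\end{align*}
Inserting this in \eqref{cplx} gives
$Q(F_a,\lambda)\ll A/\sqrt d+e^{-\rho/9}$. $\square$

\medskip

Theorem \ref{t2} needs one more lemma. In this lemma and in the proof of
Theorem \ref{t2}, the dimension is fixed, and the constants $C$ and those in
$O(\cdot)$ are only required not to depend on the index $j$.

\begin{lemma}\label{l4}
For $j=1,2,\dots$, let $a^{(j)}$ be a multivector satisfying \eqref{FS} with
$D=1$ and $\alpha=\alpha_j$, and let $V^{(j)}$ be a finite measure. Write
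$\N_j,s_j,M_j,\rho_j,\Psi_j,J_j$ for the corresponding objects, and put
$g_j=(\pi M_j)^{-d/2}(\det\N_j)^{-1/2}$. Assume that
\begin{equation}\label{hyp}
\min\{\alpha_j^2,s_j^2\}\int_{|z|\le1}z^2\,V^{(j)}\{dz\}\to\infty,
\qquad e^{-2\rho_j}=O(g_j).
\end{equation}
Let $F_j$ be distributions with $|\widehat F_j|\le e^{-\Psi_j}$. Then a
subsequence of the measures $F_j/g_j$ converges, vaguely and on Schwartz
functions, to a measure $\nu$ such that $\nu\{rB\}\le\kappa_d(r)$ for all
$r\ge0$.
\end{lemma}

\emph{Proof. Step 1: the limit measure.} By \eqref{hyp}, $\rho_j\to\infty$ and
$e^{-4\rho_j}=o(g_j)$. In \eqref{key1} for $V=V^{(j)}$ we have
$\Delta_V^{-1/2}\le(2\pi/\theta)^{d/2}g_j$. Thus
\begin{equation}\label{mean}
\limsup_{j\to\infty}\Big(\frac\theta{2\pi}\Big)^{d/2}\frac{J_j(\theta)}{g_j}
\le K(\theta)\,e^{\theta d},\qquad0<\theta\le38/d.
\end{equation}
For $V=V^{(j)}/2$, inequality \eqref{key1} gives
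$J_V(1/d)=O(g_j+e^{-2\rho_j})=O(g_j)$. Since $J_V(L^2)\le J_V(1/d)$ for
$L\ge1$, it follows that
\begin{equation}\label{growth}
\int_{LB}e^{-\Psi_j(t)/2}\,dt\le CL^dg_j\qquad\text{for all }L\ge1.
\end{equation}
By \eqref{cheb} and \eqref{mean}, $Q(F_j,1)=O(g_j)$. So the measures $F_j/g_j$
are uniformly bounded on unit balls, and a subsequence converges to a measure
$\nu$ in both stated senses.

\emph{Step 2: the lattice.} For $m=1,2,\dots$, the functions
$t\mapsto\dist(t,\{\Psi_j\le m\})$ are $1$-Lipschitz and vanish at $0$. Pass to
a subsequence along which they converge locally uniformly for every $m$. Let
$\Gamma$ be the union of the zero sets of the limits. Then $t\in\Gamma$ if and
only if there are $t_j\to t$ with $\Psi_j(t_j)$ bounded. Moreover,
\begin{equation}\label{off}
\Psi_j\to\infty\quad\text{uniformly on every compact set disjoint from }\Gamma.
\end{equation}
The function $\sqrt{\Psi_j}$ is even. It is subadditive, by
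$|\sin(x+y)|\le|\sin x|+|\sin y|$ and the triangle inequality in $L^2$. Hence
$\Gamma$ is an additive group.

Let $\|t\|\le2\pi$ and $|z|\le1$. By \eqref{FS} and \eqref{cos}, the function
$\psi$ associated with $a^{(j)}$ satisfies
$\psi(zt)\ge\min\{2\pi^{-2}z^2s_j^2\|t\|^2,\,8\alpha_j^2\}$. Therefore
$$
\Psi_j(t)\ge c\,\min\{s_j^2\|t\|^2,\alpha_j^2\}
\int_{|z|\le1}z^2\,V^{(j)}\{dz\}.
$$
By \eqref{hyp}, $\Gamma$ has no point with $0<\|t\|<2\pi$. So $\Gamma$ is a
lattice in its linear span. Adjoin to it an orthogonal basis of the orthogonal
complement of this span, consisting of vectors of length $2\pi$. The result is
a lattice of full rank whose nonzero vectors have length at least $2\pi$. Thus
$\Gamma\subset2\pi\Lambda^*$ for some admissible lattice $\Lambda$.

\emph{Step 3: periodicity.} Let $f$ be a Schwartz function whose Fourier
transform $\widehat f$ vanishes on $\Gamma$. By Fourier inversion,
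$$
g_j^{-1}\Big|\int f\,dF_j\Big|
\le g_j^{-1}\int|\widehat f(t)|\,e^{-\Psi_j(t)}\,dt.
$$
Fix $L\ge1$ and $\eta>0$, and split the right-hand side into three parts.
By \eqref{growth} on dyadic shells and the rapid decay of $\widehat f$, the
region $\|t\|>L$ contributes at most $C_f/L$. The part of $LB$ where
$|\widehat f|<\eta$ contributes at most $C\eta L^d$. The rest is a compact set
disjoint from $\Gamma$, and it contributes $o(1)$ by \eqref{growth} and
\eqref{off}. Letting $j\to\infty$, then $\eta\to0$, then $L\to\infty$, we get
$\int f\,d\nu=0$.

This applies to $f=f_0(\cdot+y)-f_0$, where $y\in\Lambda$ and $f_0$ is any
Schwartz function. Hence $\nu$ is invariant under translations by $\Lambda$.

\emph{Step 4: counting.} Let $\Pi$ be a half-open fundamental parallelepiped
of $\Lambda$. By Step 3, for every Borel function $f\ge0$,
\begin{equation}\label{unfold}
\int f\,d\nu=\int_\Pi\sum_{y\in\Lambda}f(x+y)\,\nu\{dx\}.
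\end{equation}
Take $f(x)=(\theta/2\pi)^{d/2}e^{-\theta\|x\|^2/2}$. By \eqref{cheb} and
\eqref{mean}, the left-hand side is at most $K(\theta)e^{\theta d}$. As
$\theta\to0$, this bound tends to $1$, while the sum on the right tends to
$1/\det\Lambda$ uniformly in $x$. Thus $\nu\{\Pi\}\le\det\Lambda$. Now
\eqref{unfold} for the indicator of $rB$ gives $\nu\{rB\}\le\kappa_d(r)$.
$\square$

\medskip

\emph{Proof of Theorem $\ref{t2}$.} Replacing $a$ by $Da$, we may assume
$D=1$.

We begin with (ii). Choose an admissible $\Lambda$ and a point $x$ with
$\det\Lambda\cdot\#(\Lambda\cap(x+rB))>\kappa$. Multiplying $\Lambda$ and $x$
by a number slightly less than $1$ keeps this inequality and ensures that
$\Lambda^*\cap B=\{0\}$. Let $b_1,\dots,b_d$ be a basis of $\Lambda$, and let
$a$ consist of $2m$ copies of each $b_l$.

The compact set $\{t\in B:\max_l|\ip t{b_l}|\ge1/2\}$ does not meet
$\Lambda^*$. So $\sum_l\dist(\ip t{b_l},\Z)^2\ge\eta$ on this set for some
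$\eta>0$ independent of $m$, and \eqref{FS} holds with $\alpha^2=2m\eta$.
Further, $s^2$ is proportional to $m$, $M=1/2$, and
$g=(\pi m)^{-d/2}/\det\Lambda$. The coordinates of $S_a$ in the basis $(b_l)$
are independent binomial variables with parameters $2m$ and $1/2$. Hence, for
each fixed $y\in\Lambda$,
$$
\PP\big(S_a=m(b_1+\dots+b_d)+y\big)\sim(\pi m)^{-d/2}=g\det\Lambda,
\qquad m\to\infty.
$$
Summing over $y\in\Lambda\cap(x+rB)$ proves (ii).

Comparing (ii) with Theorem \ref{t1}, we see that
\begin{equation}\label{kap}
\kappa_d(r)\ll\Vol(rB)\qquad\text{for }r\ge d/6.
\end{equation}
As $\kappa_d$ is non-decreasing and $\Z^d$ is admissible,
$1\le\kappa_d(r)<\infty$ for all $r\ge0$.

Suppose now that (i) is false. Then there is a sequence of triples
$(X,a,\alpha)$ which satisfy \eqref{FS}, violate \eqref{sharp}, and have
$M\min\{\alpha^2,s^2\}\to\infty$. We mostly suppress its index $j$. By
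\eqref{cheb} and \eqref{key1} with $\theta=1/d$,
$$
e^{-\rho}<Q(F_a,r)=O(g+e^{-4\rho}),\qquad\text{so that}\quad e^{-\rho}=O(g).
$$
Fix $0<\delta<1/2$ with $(1-\delta)^{-d/2}<1+\varepsilon$. The function
$M(\cdot)$ is continuous and tends to zero at infinity, so there is
$\tau=\tau_j>1$ with $M(\tau)=(1-\delta)M$. Let $G'$ be the law of
$\widetilde X/\tau$, let $F'$ be the law of $S_a/\tau$, and put
$g'=(1-\delta)^{-d/2}g$. Then
$$
Q(F_a,r)=Q(F',r/\tau),\qquad M_{G'}=(1-\delta)M,\qquad
e^{-2\rho_{G'}}\le e^{-\rho}=O(g').
$$
To reach a contradiction, it is enough to show that, along a subsequence,
\begin{equation}\label{goal}
\limsup Q(F',r/\tau)/g'\le\kappa_d(r).
\end{equation}
We may assume that either $\tau_j$ is bounded or $\tau_j\to\infty$. In both
cases we apply Lemma \ref{l4} with $g_j=g'$.

Let $\tau_j$ be bounded. The integrands defining $M(1)$ and $M(\tau)$ coincide
for $|z|>\tau$. Hence
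$$
\delta M=M(1)-M(\tau)\le\int_{|z|\le\tau}z^2\,G\{dz\}
=\tau^2\int_{|z|\le1}z^2\,G'\{dz\},
$$
and \eqref{hyp} holds for $V^{(j)}=G'$. Let $F_j$ be a translate of $F'$ with
$F_j\{rB\}\ge(1-1/j)\,Q(F',r/\tau)$. Since $rB$ is compact, Lemma \ref{l4}
gives $\limsup F_j\{rB\}/g'\le\nu\{rB\}\le\kappa_d(r)$ along a subsequence.
This is \eqref{goal}.

Let $\tau_j\to\infty$. By \eqref{cheb} with $\theta=\tau$ and by Lemma
\ref{l1}, there are $z_j\in(0,1]$ such that the measures
$V^{(j)}=(G')_{z_j}$ satisfy
$$
Q(F',r/\tau)\le e^{r^2/(2\tau)}J_{G'}(\tau)\le(1+o(1))\,J_{V^{(j)}}(\tau).
$$
Here $\int_{|z|\le1}z^2\,V^{(j)}\{dz\}=M_{V^{(j)}}=(1-\delta)M$, so
\eqref{hyp} holds. Apply Lemma \ref{l4} to $F_j=H_{V^{(j)}}$. For fixed
$\theta$ and large $j$ we have $J_{V^{(j)}}(\tau)\le J_{V^{(j)}}(\theta)$.
Therefore, along the subsequence given by the lemma,
$$
\limsup Q(F',r/\tau)/g'\le\int e^{-\theta\|x\|^2/2}\,\nu\{dx\}
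\qquad\text{for every }\theta>0.
$$
As $\theta\to\infty$, the right-hand side tends to
$\nu\{0\}\le\kappa_d(0)\le\kappa_d(r)$. This proves \eqref{goal} in the second
case. $\square$

\medskip

\emph{Proof of Corollary $\ref{c3}$.} The number $\kappa_d(0)$ is the supremum
of $1/\det\Lambda^*$ over lattices $\Lambda^*$ with no nonzero vector shorter
than $1$. By rescaling, it equals $h_d^{d/2}$, which is (a).

The mean of $\det\Lambda\cdot\#(\Lambda\cap(x+rB))$ over $x$ in a fundamental
parallelepiped is $\Vol(rB)$. Together with \eqref{kap}, this gives (b).

By the Minkowski--Hlawka theorem (see [17, Chapter 1]), there is a lattice
packing of balls in $\R^d$ of density at least $2^{-d}$. Equivalently,
$h_d^{d/2}\Vol(B)\ge1$. Since $\Vol(B)\le(2\pi e/d)^{d/2}$, for $0<r\le d/18$
we have
$$
\frac{\kappa_d(r)}{\Vol(rB)}\ge\frac{\kappa_d(0)}{\Vol(rB)}
\ge\frac1{r^d\Vol(B)^2}\ge\Big(\frac{18}{2\pi e}\Big)^d\ge1.05^{\,d}.
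\qquad\square
$$

\medskip

\emph{Proof of Theorem $\ref{t3}$.} Let $\sigma_1^2,\dots,\sigma_d^2$ be the
eigenvalues of $\Sigma$, and put
$\mu(\theta)=\sum_l\sigma_l^2/(1+\theta\sigma_l^2)$. If
$\mu(0)\le2\lambda^2$, then $\Phi\{4\lambda B\}\ge7/8$ by Markov's inequality,
and we are done. Otherwise choose $\theta>0$ with $\mu(\theta)=2\lambda^2$.
Since $\mu(\theta)\le d/\theta$, we have $\theta\le18D^2/d$.

Let $Y$ be the squared norm of a centered Gaussian vector with covariance
matrix $\Sigma(I+\theta\Sigma)^{-1}$. Then $\E Y=2\lambda^2$ and
$\E Y^2\le3(\E Y)^2=12\lambda^4$. So the event $\Omega=\{Y\le16\lambda^2\}$
has probability at least $7/8$, and
$\E(Y\mid\Omega)\ge\E Y-\E Y^2/(16\lambda^2)\ge\lambda^2$. A change of measure
and Jensen's inequality give
$$
\Phi\{4\lambda B\}=\Delta(\theta)^{-1/2}\,\E\big[e^{\theta Y/2};\Omega\big]
\ge\tfrac78\,\Delta(\theta)^{-1/2}e^{\theta\lambda^2/2}.
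$$
If $\theta\lambda^2\le\rho/4$, the theorem now follows from \eqref{cheb} and
\eqref{key2}. If not, use these two inequalities at the point
$\theta'=\rho/(4\lambda^2)<\theta$. There
$\log\Delta(\theta')\ge\theta'\mu(\theta')\ge2\theta'\lambda^2=\rho/2$, and we
obtain $Q(F_a,\lambda)\ll e^{\rho/8}e^{-\rho/4}$. $\square$

\medskip

\emph{Proof of Theorem $\ref{t4}$.} Put $\Sigma_\gamma=(2\gamma/\pi)^2\Sigma$.
For $0<z\le1$ and $\|t\|\le2\pi D$, relations \eqref{RV} and \eqref{cos} give
$$
\Psi_{G_z}(t)=\frac{M\,\psi(zt)}{2z^2}
\ge\min\big\{\tfrac12\ip{\Sigma_\gamma t}t,\ 4\rho\big\}.
$$
By Lemmas \ref{l1} and \ref{l2},
$$
J(\theta)\ll\det(I+\theta\Sigma_\gamma)^{-1/2}+e^{-4\rho},\qquad
0<\theta\le38D^2/d.
$$
The proof of Theorem \ref{t1} used condition \eqref{FS} only through
\eqref{key2}. It therefore applies with $\Sigma_\gamma$ in place of $\Sigma$,
and this multiplies $g$ by $(\pi/2\gamma)^d$. $\square$

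\bigskip

\begin{center} References \end{center}
\small

\begin{enumerate}[topsep=0pt, itemsep=-0.5ex]

\item Littlewood J. E., Offord A. C., \textit{On the number of real roots of a
random algebraic equation. III.} Rec. Math. [Mat. Sbornik] N.S. \textbf{12}
(1943), 277--286.

\item Erd\H{o}s P., \textit{On a lemma of Littlewood and Offord.} Bull. Amer.
Math. Soc. \textbf{51} (1945), 898--902.

\item Hal\'asz G., \textit{Estimates for the concentration function of
combinatorial number theory and probability.} Period. Math. Hungar. \textbf{8}
(1977), 197--211.

\item Nguyen H. H., Vu V. H., \textit{Small ball probability, inverse theorems,
and applications.} arXiv:1301.0019.

\item Rudelson M., Vershynin R., \textit{The Littlewood--Offord problem and
invertibility of random matrices.} Adv. Math. \textbf{218} (2008), 600--633.

\item Rudelson M., Vershynin R., \textit{The smallest singular value of a
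random rectangular matrix.} Comm. Pure Appl. Math. \textbf{62} (2009),
1707--1739.

\item Friedland O., Sodin S., \textit{Bounds on the concentration function in
terms of Diophantine approximation.} C. R. Math. Acad. Sci. Paris \textbf{345}
(2007), 513--518.

\item Eliseeva Yu. S., Zaitsev A. Yu., \textit{Estimates for the concentration
functions of weighted sums of independent random variables.} Teor. Veroyatn.
Primen. \textbf{57} (2012), 768--777.

\item Eliseeva Yu. S., \textit{Multivariate estimates for the concentration
functions of weighted sums of independent identically distributed random
variables.} Zap. Nauchn. Sem. POMI \textbf{412} (2013), 121--137;
arXiv:1303.4005.

\item Eliseeva Yu. S., G\"otze F., Zaitsev A. Yu., \textit{Estimates for the
concentration functions in the Littlewood--Offord problem.} Zap. Nauchn. Sem.
POMI \textbf{420} (2013), 50--69.

\item Rudelson M., Vershynin R., \textit{No-gaps delocalization for general
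random matrices.} Geom. Funct. Anal. \textbf{26} (2016), 1716--1776;
arXiv:1506.04012.

\item Friedland O., Giladi O., Gu\'edon O., \textit{Small ball estimates for
quasi-norms.} arXiv:1410.0780.

\item Livshyts G. V., Tikhomirov K., Vershynin R., \textit{The smallest
singular value of inhomogeneous square random matrices.} Ann. Probab.
\textbf{49} (2021), 1286--1309.

\item Eliseeva Yu. S., Zaitsev A. Yu., \textit{On the Littlewood--Offord
problem.} Zap. Nauchn. Sem. POMI \textbf{431} (2014), 72--81.

\item G\"otze F., Zaitsev A. Yu., \textit{A new bound in the Littlewood--Offord
problem.} arXiv:2112.12574.

\item G\"otze F., Zaitsev A. Yu., \textit{Improved applications of Arak's
inequalities to the Littlewood--Offord problem.} arXiv:2304.02268.

\item Conway J. H., Sloane N. J. A., \textit{Sphere packings, lattices and
groups.} 3rd ed., Springer, New York (1999).

\item Banaszczyk W., \textit{New bounds in some transference theorems in the
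geometry of numbers.} Math. Ann. \textbf{296} (1993), 625--635.

\item Ball K., \textit{Volumes of sections of cubes and related problems.}
Lecture Notes in Math. \textbf{1376}, Springer (1989), 251--260.

\item Rudelson M., Vershynin R., \textit{Small ball probabilities for linear
images of high dimensional distributions.} Int. Math. Res. Not. (2015),
9594--9617.

\item Bahadur R. R., Ranga Rao R., \textit{On deviations of the sample mean.}
Ann. Math. Statist. \textbf{31} (1960), 1015--1027.

\end{enumerate}
\end{document}
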